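# Slow Convergence of the Modified Beale-Powell Restart Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Dai and Yuan made the Beale-Powell restart algorithm globally convergent by truncating its coefficients at zero. We show that this can reduce its speed to the order of steepest descent. For $n\ge4$ and exact line searches, the modified algorithm needs, in the asymptotic worst case, $\Theta(\kappa)$ iterations per digit on strongly convex functions with large condition number $\kappa$. The lower bound is attained on functions that the original algorithm minimizes in at most five steps. Slow convergence is also stable. Take any starting point and any strictly convex quadratic in $n\ge3$ variables whose eigenvalues $\lambda_1\le\dots\le\lambda_n$ satisfy $\lambda_n>400\lambda_2$. Arbitrarily near this problem, in the $C^3$ sense, there is an open set of problems on which the modified algorithm, with Powell's parameters and exact line searches, converges linearly with ratio at least $1-55\lambda_2/\lambda_n$ in function values.

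**Keywords**: unconstrained optimization, conjugate gradient, restart, rate of convergence, lower bound.

Conjugate gradient methods for the problem

$$\min f(x),\qquad x\in R^n, \tag{0.1}$$

take steps $x_{k+1}=x_k+\alpha_kd_k$ along the directions

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2), \tag{0.2}$$

where $g_k=\nabla f(x_k)$. Their termination on quadratics depends on the first direction. With an arbitrary first direction, convergence is in general only linear, as shown by Crowder and Wolfe [1], Powell [2] and Yuan [3]. Beale [4] added a third term to (0.2) that restores termination from any descent direction, and Powell [5] supplied tests that decide when to restart.

Dai and Yuan [6] showed that the resulting algorithm can fail on nonconvex functions. Extending the analysis of Gilbert and Nocedal [7], they proved that $\liminf\|g_k\|=0$ if both coefficients are truncated at zero and the line search ensures sufficient descent. Their theorem gives no rate. On a convex quadratic with exact line searches the truncation is never active. One might therefore hope to add superlinear convergence to their theorem, or at least the local rate $1-\Theta(\kappa^{-1/2})$ of linear conjugate gradients.

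We show that neither is possible, because the truncation interacts with Powell's descent test. Two iterations after a restart, the third coefficient can be negative, so it is discarded. One iteration later it is positive, but conjugacy has been lost, so the test rejects it and restarts. This pattern can repeat forever.

Theorem 1 gives, for $n\ge4$ and large enough $\kappa$, an example in which the objective decreases by exactly the factor

$$\rho=\frac{(\kappa-1)^2}{\kappa^2+6\kappa+1}=1-\frac8\kappa+O(\kappa^{-2}). \tag{0.3}$$

Theorem 2 is an upper bound of the same order. Theorem 3 shows that, on any quadratic with $\lambda_1<\lambda_2$ and $\lambda_n/\lambda_2$ large, two arbitrarily small line search errors can start the pattern from a suitable point. Our main result, Theorem 4, shows that with exact line searches the pattern occurs on open sets of problems arbitrarily near every quadratic with $\lambda_n/\lambda_2$ large and every starting point.

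The closest earlier results, [1–3], concern (0.2) without restarts, which is the situation that Beale's term was designed to remedy. Nemirovsky and Yudin [8] discuss the poor worst case of standard conjugate gradient methods on strongly convex functions. Das Gupta et al. [9] compute worst cases for up to four steps of two unrestarted methods. For other algorithms, Kuruzov et al. [10] show that memory from a nonquadratic phase can slow down subspace optimization, and Li et al. [11] exclude superlinear convergence of the Barzilai-Borwein method on an open set of quadratics. We know of no earlier lower bound for the algorithm of [6].

## 1. The two restart algorithms

Let $y_k=g_{k+1}-g_k$, and fix $c_1,c_2\in(0,1)$ and $c_3>1$. Powell's values are $c_1=0.2$, $c_2=0.8$, $c_3=1.2$. The coefficients are

$$\beta_k=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \gamma_k=\frac{g_k^Ty_t}{d_t^Ty_t}. \tag{1.1}$$

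Formula (1.4) of [6] prints the subscript $t-1$ in $\gamma_k$. We use Beale's subscript $t$, as does the estimate (3.36) of [6].

*Algorithm 1 (Beale-Powell).* Start with $d_1=-g_1$ and $t=1$, and stop if a gradient vanishes. For $k\ge2$, find $d_k$ as follows.

*Step* **1** Set $t=k-1$ if $k-t\ge n$ or if

$$|g_{k-1}^Tg_k|>c_1\|g_k\|^2. \tag{1.2}$$

*Step* **2** If $t<k-1$, form $d_k=-g_k+\beta_kd_{k-1}+\gamma_kd_t$. Accept it if

$$-c_3\|g_k\|^2\le g_k^Td_k\le-c_2\|g_k\|^2, \tag{1.3}$$

and otherwise set $t=k-1$.

*Step* **3** If $t=k-1$, take $d_k=-g_k+\beta_kd_{k-1}$. We call this a *restart at iteration $k$*.

*Algorithm 2 (Dai-Yuan).* This is Algorithm 1 with $\max\{\beta_k,0\}$ and $\max\{\gamma_k,0\}$ in place of $\beta_k$ and $\gamma_k$.

In [6] the line search is prolonged, if necessary, so that restart directions also satisfy

$$g_k^Td_k\le-c_2\|g_k\|^2. \tag{1.4}$$

After an exact line search this is automatic. Note that the vector $(g_k^Ty_j/d_j^Ty_j)d_j$ does not change when $d_j$ or $y_j$ is rescaled.

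Throughout, $q(x)=\frac12x^TAx$, where $A$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $e_1,\dots,e_n$. We write $f_k=f(x_k)$, $q_k=q(x_k)$ and $f^*=\min f$. For a positive definite $B$ and $d\ne0$, let

$$B_d=B-Bdd^TB/d^TBd .$$

This matrix is positive semidefinite with range $d^\perp$. We use Beale's termination property [4, 5] in the following form.

**Lemma A** *Suppose that Algorithm 1, applied to a strongly convex $f$, restarts at iteration $m$, and put $d=d_{m-1}$. Assume that $g_m^Td=0$, that $y_{m-1}=B(x_m-x_{m-1})$, that $\nabla^2f=B$ on $\{f\le f_m\}$, and that all further line searches are exact. Then no further restart occurs, and $g_m,g_{m+1},\dots$ are the gradients of the linear conjugate gradient method for $B_d$ started with $g_m$. In particular, they are mutually orthogonal and satisfy $g_k^Td_k=-\|g_k\|^2$. Moreover $g_{m+j}=0$, where $j\le n-1$ is the number of eigenspaces of $B_d$ in which $g_m$ has a nonzero component.*

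Indeed, Beale's directions are the images of the conjugate gradient directions for $B_d$ under $\Pi=I-dd^TB/d^TBd$, and $B\Pi=B_d$.

## 2. A slow example and a matching upper bound

Our example uses a rotating orbit of the kind found in [1]. Steering the first step onto a slow orbit by a perturbation is also done in [10].

**Theorem 1** *Let $n\ge4$, $\lambda_1=\lambda_2=1$ and $\lambda_{n-1}=\lambda_n=\kappa$. Suppose that $\rho$ in (0.3) satisfies $1-\rho^2<c_2$, which holds for $\kappa\ge9$ if $c_2=0.8$. For every $\eta>0$ there are a point $x_1$ and a strongly convex $C^\infty$ function $f$, with $f^*=0$ and $\|\nabla^2f-A\|\le\eta$ everywhere, such that with exact line searches Algorithm 2 gives*

$$f_{k+1}=\rho f_k>0\qquad(k\ge3), \tag{2.1}$$

*whereas Algorithm 1 finds the minimizer in at most five steps.*

**Proof** Identify $\mathrm{span}\{e_1,e_2,e_{n-1},e_n\}$ with $\mathbb C^2$, carrying the real inner product, so that $A$ acts as $\mathrm{diag}(1,\kappa)$. Choose $\theta\in(0,\pi/4)$ with $\cos2\theta=\rho$, and set $z=\sqrt\rho\,e^{i\theta}$ and $\alpha=2(1+\rho)/(\kappa+1)$. Relation (0.3) says that $2\rho/(1+\rho)=(\kappa-1)^2/(\kappa+1)^2$. Hence $|1-z|^2=\alpha$ and $|1+z|^2=\alpha\kappa$. Define

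$$G_j=\big(z^j,(-z)^j\big),\qquad D_j=-\Big(\frac{z^j}{1-\bar z},\frac{(-z)^j}{1+\bar z}\Big).$$

Then

$$G_{j+1}=G_j+\alpha AD_j,\qquad D_{j+1}=-G_{j+1}+\rho D_j .$$

Since $\mathrm{Re}\,z^2=|z|^4=\rho^2$, we also have $G_{j+1}^TD_j=-\rho^j\,\mathrm{Re}\,[2z^2/(1-z^2)]=0$. Further, $\|G_j\|^2=2\rho^j$, $G_{j+2}^TG_j=2\rho^{j+2}$, and $G_i^TG_j=0$ when $i-j$ is odd. Thus $(G_j,D_j)$ is an orbit of the two-term recurrence with exact line searches, and $\beta=\rho$.

Along this orbit, a cycle based at index $t$ has

$$\gamma_{t+2}=-\rho^2,\qquad\gamma_{t+3}=\rho^3,\qquad \gamma_{t+3}G_{t+3}^TD_t=\rho^2\|G_{t+3}\|^2 .$$

The last equality uses $G_{t+3}^TD_{t+1}=0$, which gives $\rho\,G_{t+3}^TD_t=G_{t+3}^TG_{t+1}$. So $\gamma_{t+2}$ is truncated, and the trial direction at $t+3$ violates (1.3) because $1-\rho^2<c_2$. After one restart on the orbit, Algorithm 2 therefore stays on it.

It remains to enter the orbit. For small $\tau\ge0$, put

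$$x_3=\tau A^{-1}G_1,\quad x_2=x_3-D_0,\quad g_2=Ax_2,\quad d_2=\frac{\|g_2\|^2}{D_0^TAD_0}D_0 .$$

The vector $e=g_2+d_2$ is orthogonal to $g_2$. It is nonzero for small $\tau$, since $D_0$ is not an eigenvector. With $d_1=-g_1=\|g_2\|^2e/\|e\|^2$, formula (1.1) gives $\beta_2>0$ and $d_2=-g_2+\beta_2d_1$.

Let bars denote values at $\tau=0$. The barred vectors lie in the invariant plane $\mathrm{span}\{D_0,AD_0\}$, and both $\bar y_1$ and $A\bar d_1$ are orthogonal to $D_0$. As $\bar d_1^T\bar y_1>0$, we get $\bar y_1=\bar\alpha A\bar d_1$ with $\bar\alpha>0$. Put $x_1=x_2-\bar\alpha d_1$. Then $g_1-Ax_1\to0$ as $\tau\to0$, and $q(\bar x_1)>q(\bar x_2)$.

Take a smooth cutoff $\chi$, equal to one near $\bar x_1$ and with compact support disjoint from $\{q\le q(\bar x_2)\}$. Set

$$f(x)=q(x)+\chi(x)(g_1-Ax_1)^T(x-x_1).$$

For small $\tau>0$, this function is strongly convex, satisfies the Hessian bound and is minimized at $0$. Both algorithms generate $x_1,x_2,x_3$. Since $G_1^TAD_0>0$, the number $|g_2^Tg_3|$ has exact order $\tau$, while $\|g_3\|^2=O(\tau^2)$. So (1.2) forces a restart at iteration 3.

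From then on, Algorithm 2 has $g_k=\tau G_{k-2}$, which gives (2.1). By Lemma A, applied in four dimensions, Algorithm 1 stops at or before $x_6$. □

With exact line searches, steepest descent multiplies $q$ by at most $\nu=(\kappa-1)^2/(\kappa+1)^2$ per step. Since $\rho=\nu/(2-\nu)\ge\nu^2$, two steepest descent steps always gain at least as much as one step in (2.1). The next result shows that the order $\kappa$ is the worst possible.

**Theorem 2** *Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and let $\kappa=L/\mu$. Consider either algorithm. Suppose that all directions satisfy (1.4) and that all steps satisfy the Wolfe conditions*

$$f_k-f_{k+1}\ge-\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,$$

*where $0<\delta<\sigma<1$. Then*

$$f_{N+1}-f^*\le\exp\Big(-\frac{\delta N}{C^2\kappa}\Big)(f_1-f^*),\qquad C=\max\Big\{\frac3{c_2(1-\sigma)},\frac2{1-c_1}\Big\}. \tag{2.2}$$

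*If the line searches are exact instead, (2.2) holds with $\delta=1$ and $\sigma=0$.*

**Proof** We may assume that $g_{N+1}\neq0$. Put $r_k=\|y_k\|/\|g_k\|$ and $U_k=\|d_k\|\|y_k\|/d_k^Ty_k\ge1$. Let $W_1=1$. For $k\ge2$ let $W_k=\max\{U_{k-1},U_t\}$, where $t$ has its final value in iteration $k$.

By (1.1), $\|d_k\|\le3W_k\|g_k\|$. Also $d_k^Ty_k\ge c_2(1-\sigma)\|g_k\|^2$. Hence $U_k\le Cr_kW_k$.

If iteration $k+1$ is a restart, then $W_{k+1}=U_k$. Otherwise (1.2) fails there, so $\|y_k\|\ge(1-c_1)\|g_{k+1}\|$. This gives $r_k\ge(1-c_1)/2$, and so $U_t\le W_k\le Cr_kW_k$. In both cases $W_{k+1}\le Cr_kW_k$. As $W_{N+1}\ge1$, the arithmetic-geometric mean inequality yields

$$\sum_{k=1}^Nr_k^2\ge N/C^2. \tag{2.3}$$

Now use the standard inequality

$$f(x')\ge f(x)+\nabla f(x)^T(x'-x)+\|\nabla f(x')-\nabla f(x)\|^2/(2L).$$

Take $(x,x')=(x_k,x_{k+1})$ for Wolfe steps, and the reverse order for exact steps. In either case $f_k-f_{k+1}\ge\delta\|y_k\|^2/(2L)$. Since $\|g_k\|^2\ge2\mu(f_k-f^*)$, the decrease is at least $\delta r_k^2(f_k-f^*)/\kappa$. Together with (2.3), this proves (2.2). □

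Thus, for fixed parameters, $n\ge4$ and exact line searches, the worst asymptotic number of iterations per digit of Algorithm 2 is $\Theta(\kappa)$ as $\kappa\to\infty$.

## 3. A stable zigzag

The example needs double eigenvalues and one special orbit. We now replace the orbit by a region that the iteration cannot leave. From here on we make the following assumption.

**Assumption 1.** *$n\ge3$, and $\omega=\lambda_2/\lambda_n$ satisfies $\omega<\min\{1/400,\ c_2^2/225\}$.*

For $c_2=0.8$ this means $\lambda_n>400\lambda_2$.

A *state* is a pair $(p,s)$ of nonzero orthogonal vectors, each taken up to a positive factor. After an exact line search, $(g_k,d_{k-1})$ is a state. If $\lambda_n=4$ and $\|p\|=1$, let

$$J_A(p,s)=(p^TAp-2)^2+p^TA(4I-A)p+\|(I-pp^T)(Ap-2w)\|^2,\qquad w=\frac{p^TAs}{s^TAs}As. \tag{3.1}$$

For any other positive definite matrix, define $J$ by first scaling the largest eigenvalue to 4. Scaling the objective does not affect the iterates.

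All three terms of (3.1) are nonnegative, and the first two add up to $4-\|(I-pp^T)Ap\|^2$. In particular, $J_A=4$ if $p^TAs=0$. So for $\varepsilon<2$ the set of states

$$Z_A(\varepsilon)=\{(p,s):\ p^TAs>0,\ J_A(p,s)\le\varepsilon^2\}$$

is compact.

The conservation law in the next proof is a case of the familiar recurrence for inner products of locally orthogonal Lanczos vectors; see [12] and compare [2]. What we exploit is its expression (3.1) as a sum of nonnegative terms.

**Lemma 3.1** *Let $A$ be any positive definite matrix, and let $0<\varepsilon\le\min\{1/4,c_2/3\}$. Apply the recurrence $d_k=-g_k+\beta_kd_{k-1}$, with $\beta_k=g_k^TAd_{k-1}/d_{k-1}^TAd_{k-1}$ and exact line searches, to $q$ from a state $(g_1,d_0)\in Z_A(\varepsilon)$. Then it never terminates, all its states lie in $Z_A(\varepsilon)$, and $J_A$ is constant along it. For $k\ge1$ and $t\ge0$,*

$$q_{k+1}>(1-2.16\,\varepsilon^2)\,q_k, \tag{3.2}$$

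$$g_{t+2}^TAd_t<0<g_{t+3}^TAd_t,\qquad \frac{g_{t+3}^TAd_t}{d_t^TAd_t}\,g_{t+3}^Td_t>(1-c_2)\|g_{t+3}\|^2. \tag{3.3}$$

**Proof** Let $\lambda_n=4$. As $g_1^TAd_0>0$, we can subtract a positive multiple of $Ad_0$ from $g_1$ to obtain a vector $g_0\perp g_1$. Then $g_0^Td_0<0$. Rescale $d_0$ so that $g_0^Td_0=-\|g_0\|^2$, and write $g_1-g_0=\alpha_0Ad_0$. As long as $g_k\ne0$, with $k\ge1$, we have

$$g_k^Td_k=-\|g_k\|^2,\qquad\beta_k=\|g_k\|^2/\|g_{k-1}\|^2,\qquad g_{k+1}\perp d_k,\ d_{k-1},\ g_k .$$

Put $v_k=g_k/\|g_k\|$, $a_k=v_k^TAv_k$ and $b_k=\|g_{k+1}\|/(\alpha_k\|g_k\|)$. Multiplying $g_k=-d_k+\beta_kd_{k-1}$ by $A$ gives

$$Av_k=a_kv_k-P_k-Q_k,\qquad P_k=\frac{g_{k+1}}{\alpha_k\|g_k\|},\quad Q_k=b_{k-1}v_{k-1}. \tag{3.4}$$

With $X_k=\beta_k/\alpha_{k-1}$, the vector $w$ of the state $(g_k,d_{k-1})$ satisfies

$$w=X_kv_k-Q_k,\qquad w^TA^{-1}w=X_k. \tag{3.5}$$

Hence

$$J_A(g_k,d_{k-1})=4-\|P_k+Q_k\|^2+\|P_k-Q_k\|^2=4-4S_k,\qquad S_k=P_k^TQ_k .$$

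If $S_k>0$, then $g_{k+1}\ne0$, and (3.4) gives

$$-b_k-S_k/b_k=v_{k+1}^TAv_k=v_k^TAv_{k+1}=-b_k-S_{k+1}/b_k .$$

So $S_{k+1}=S_k$, and the first assertions follow by induction.

Each term of (3.1) is therefore at most $\varepsilon^2$ at every iteration. Writing $\|x\|_A^2=x^TAx$, we get

$$|a_k-2|\le\varepsilon,\qquad\|(4I-A)v_k\|_A\le2\varepsilon,\qquad\|P_k-Q_k\|\le\varepsilon. \tag{3.6}$$

Also $\|P_k+Q_k\|\le2$ and $S_k\ge1-\varepsilon^2/4$. With $\ell=\|P_k-Q_k\|$, the triangle inequality gives

$$2+\varepsilon\ge2\|Q_k\|\ge\sqrt{4-\varepsilon^2+\ell^2}-\ell\ge2-\varepsilon .$$

Thus $\|Q_k\|\le9/8$ and $\|Q_k\|^2+S_k\ge2-\varepsilon$. Since $\|P_k\|\|Q_k\|\le(\|P_k+Q_k\|^2+\ell^2)/4\le1+\varepsilon^2/4$, the gradients zigzag:

$$v_{k+1}^Tv_{k-1}\ge\frac{4-\varepsilon^2}{4+\varepsilon^2}\ge\sqrt{1-\varepsilon^2}. \tag{3.7}$$

By (3.4)–(3.6) and the Cauchy-Schwarz inequality,

$$-2\varepsilon\sqrt{X_k}\le w^T(4I-A)v_k=(4-a_k)X_k-\|Q_k\|^2-S_k\le(2+\varepsilon)X_k-(2-\varepsilon).$$

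Therefore $\sqrt{X_k}\ge(2-\varepsilon)/(2+\varepsilon)\ge7/9$, and

$$\|g_k\|/\|g_{k-1}\|=X_k/\|Q_k\|>1/2. \tag{3.8}$$

In the same way, $7/4\le v_k^T(4I-A)v_k\le2\varepsilon(v_k^TA^{-1}v_k)^{1/2}$. For $k\ge2$ we have $q_{k-1}-q_k=\|g_k\|^2/(2X_k)$, so

$$\frac{q_{k-1}-q_k}{q_k}=\frac1{X_k\,v_k^TA^{-1}v_k}\le\frac{81}{49}\cdot\frac{64}{49}\,\varepsilon^2<2.16\,\varepsilon^2 .$$

This proves (3.2).

For (3.3), shift the indices so that $t=0$, and let

$$\gamma_k=g_k^TAd_0/d_0^TAd_0=g_k^T(g_1-g_0)/\|g_0\|^2 .$$

Then $\gamma_2<0$ by (3.7). Put $\varphi=v_3^Tv_1$ and $\psi=v_3^Tv_0\,\|g_0\|/\|g_1\|$. Since $v_0\perp v_1$, (3.7) gives $|v_3^Tv_0|\le\varepsilon$, and then (3.8) gives $|\psi|\le2\varepsilon<\varphi$. Hence

$$\gamma_3=(\varphi-\psi)\|g_3\|\|g_1\|/\|g_0\|^2>0 .$$

Finally, $g_3^Td_1=0$ implies $g_3^Td_0=g_3^Tg_1/\beta_1$. Therefore

$$\gamma_3\,g_3^Td_0/\|g_3\|^2=\varphi(\varphi-\psi)\ge1-\varepsilon^2-2\varepsilon>1-c_2.\qquad\Box$$

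Suppose that Algorithm 2, applied to $q$, restarts in a state of $Z_A(\varepsilon)$ and uses exact line searches from then on. By (3.3), it truncates $\gamma_{t+2}$ and restarts no later than iteration $t+3$. So it follows the two-term recurrence forever, whatever $c_1$ and $c_3$ are.

We now exhibit such states. Fix

$$\varepsilon=5\sqrt\omega,\qquad E=\mathrm{span}\{e_1,e_2\}.$$

By Assumption 1, this $\varepsilon$ is allowed in Lemma 3.1, and $2.16\,\varepsilon^2=54\omega$.

**Lemma 3.2** *Let $u,z\in E$ satisfy $u^TAu=\lambda_n$, $\|z\|=1$ and $u^Tz=-1$. Then $p=(e_n+z)/\sqrt2$ and $s=e_n+u$ form a state with $p^TAs>0$ and $J_A(p,s)<\varepsilon^2$.*

**Proof** Clearly $p^Ts=0$. Let $\lambda_n=4$, so that $\lambda_2=4\omega$. Put $\ell=z^TAz\le\lambda_2$ and $c=z^TAu/4$. Then $c^2\le\omega$, $s^TAs=8$ and $p^TAs=4(1+c)/\sqrt2>0$.

We have $\|(I-pp^T)Ap\|^2\ge(16+\ell^2)/2-(4+\ell)^2/4=(4-\ell)^2/4$. So the first two terms of (3.1) add up to at most $2\lambda_2$. Next,

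$$\sqrt2\,(Ap-2w)=-4ce_n+A\big(z-(1+c)u\big),\qquad\|z-(1+c)u\|_A^2=\ell+4-4c^2 .$$

So the third term is at most $8c^2+\lambda_2(\lambda_2+4)/2$. Altogether, $J_A\le24\omega+8\omega^2<25\omega$. □

**Theorem 3** *Suppose that Assumption 1 holds and that $\lambda_1<\lambda_2$. There is a point $x_1$ with the following property for $f=q$. One can choose $\alpha_1,\alpha_2$ with arbitrarily small relative errors from the exact steplengths so that, if all later line searches are exact, Algorithm 2 gives*

$$q_{k+1}\ge(1-54\omega)\,q_k>0\qquad(k\ge4).$$

*With the same $\alpha_1,\alpha_2$, Algorithm 1 finds the minimizer in at most five steps.*

**Proof** In Lemma 3.2, take $z=e_2$ and $u=\xi e_1-e_2$, where $\xi^2\lambda_1+\lambda_2=\lambda_n$. We work in $V=\mathrm{span}\{e_1,e_2,e_n\}$, with indices $i,j\in\{1,2,n\}$. Put $\pi_i=\prod_{j\ne i}(\lambda_i-\lambda_j)$ and

$$d_1=\sum_i\frac{e_i}{\pi_i\lambda_i\,e_i^Ts},\qquad x_1=-A^{-1}d_1 .$$

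The divided differences $\sum_i\lambda_i^r/\pi_i$ equal $0,0,1$ for $r=0,1,2$. Also $\pi_2<0<\pi_n$. Hence

$$s^TAd_1=s^TA^2d_1=0,\qquad s^TA^3d_1=1,\qquad\sqrt2\,p^TAd_1=\frac1{\pi_n}-\frac1{\pi_2}>0. \tag{3.9}$$

For small $\tau\ge0$, choose $\alpha_1,\alpha_2$ so that $g_{k+1}^Td_k=\tau p^Td_k$ for $k=1,2$. The relative errors are $O(\tau)$. At $\tau=0$ we obtain the three steps of linear conjugate gradients in $V$. So for small $\tau>0$, $\beta_2$ and $\beta_3$ are positive, (1.4) holds, and there is no restart at iteration 3.

Since $d_2^TAd_1=0$, the vector $g_3-\tau p$ is orthogonal to $\mathrm{span}\{d_1,d_2\}=\mathrm{span}\{d_1,Ad_1\}$. By (3.9), $\gamma_3>0$. Both algorithms thus produce the same $d_3\in V$, conjugate to $d_1$ and $d_2$, and (3.9) shows that it is a multiple of $s$. The multiple is positive, since $s^TAd_3=\alpha_1\alpha_2\,s^TA^3d_1>0$.

After the exact third line search, $g_4-\tau p$ is orthogonal to $d_1,d_2,d_3$. So $g_4=\tau p$. As $p^TAs>0$, the number $|g_3^Tg_4|$ has exact order $\tau$, and (1.2) forces a restart in the state $(p,s)$. Now apply Lemmas 3.1 and 3.2 to Algorithm 2, and Lemma A in $V$ to Algorithm 1. □

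For small $\tau$, all these steps satisfy the strong Wolfe conditions with any prescribed $\delta<1/2$ and $\sigma>0$.

We next show that the zigzag survives nonquadratic terms. Let $\mathcal F$ be the space of $C^3$ functions on $R^n$ with finite norm

$$\|f\|_{\mathcal F}=|f(0)|+\|\nabla f(0)\|+\sup\|\nabla^2f\|+\sup\|\nabla^3f\| .$$

All functions near $q$ in this norm are strongly convex.

**Lemma 3.3** *Let $0<\varepsilon_0<\varepsilon$ and $R>0$. There is $\eta>0$ with the following property. Suppose that $\|f-q\|_{\mathcal F}\le\eta$ and $\|x_1\|\le R$, and that Algorithm 2 with exact line searches restarts at some iteration $m$ in a state of $Z_A(\varepsilon_0)$. Then*

$$f_{k+1}-f^*\ge(1-54\omega)(f_k-f^*)>0\qquad(k\ge m). \tag{3.10}$$

**Proof** Let $\eta\le\lambda_1/2$. Below, $C$ denotes constants that depend only on $A$, $R$ and the parameters. Let $x^*$ be the minimizer of $f$, let $B=\nabla^2f(x^*)$, and let $H_k$ be the mean of $\nabla^2f$ on $[x_k,x_{k+1}]$. Theorem 2 gives $\sum_k\|x_k-x^*\|\le C$. Since $\|\nabla^3f\|\le\eta$,

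$$\sum_k\|H_k-B\|\le C\eta. \tag{3.11}$$

We have $y_k=\alpha_kH_kd_k$ and $\alpha_k=-g_k^Td_k/d_k^TH_kd_k$. Write $\Sigma_k=(g_k,d_{k-1})$. After a two-term step, $\Sigma_{k+1}$ is thus a smooth function of $(\Sigma_k,H_{k-1},H_k)$ wherever $g_{k+1}\neq0$. Likewise, after two-term steps, the normalized quantities in (3.3), with $H_t$ in place of $A$, are continuous functions of $(\Sigma_{t+1},H_t,H_{t+1},H_{t+2})$. By Taylor's formula at $x_{k+1}$ and at $x^*$, the ratio $(f_k-f_{k+1})/(f_k-f^*)$ is a continuous function of $\Sigma_k$ and finitely many weighted means of $\nabla^2f$. All these means are within $2\eta$ of $B$. When they equal $B$, we are in the setting of Lemma 3.1 for $B$.

The set of pairs $(B,\Sigma)$ with $\|B-A\|\le\lambda_1/2$ and $\Sigma\in Z_B(\varepsilon)$ is compact. So the strict inequalities of Lemma 3.1 hold on it with a uniform margin, and they persist for all small $\eta$.

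Now suppose that $\Sigma_m,\dots,\Sigma_k\in Z_B(\varepsilon)$, and that iterations $m,\dots,k-1$ used two-term directions with $\beta>0$, each ending with $t$ at most two below the iteration number. For small $\eta$, independently of $k$, we obtain the following.

- At iteration $k$ we have $\beta_k>0$. If $k=t+2$, then $\gamma_k<0$. If $k=t+3$, a restart occurs. So $d_k$ is again the two-term direction, and the iteration ends with $t\ge k-2$.
- We have $g_{k+1}^TBd_k>0$, and (3.10) holds for this $k$.
- We have $|J_B(\Sigma_{k+1})-J_B(\Sigma_k)|\le C(\|H_{k-1}-B\|+\|H_k-B\|)$.

Initially $g_m^TBd_{m-1}>0$ and $J_B(\Sigma_m)\le\varepsilon_0^2+C\eta$, by compactness of $Z_A(\varepsilon_0)$. Summing the last item and using (3.11), we get $J_B(\Sigma_{k+1})\le\varepsilon_0^2+C\eta\le\varepsilon^2$ for small $\eta$. Hence $\Sigma_{k+1}\in Z_B(\varepsilon)$, and the induction is complete. □

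## 4. Slow convergence from an arbitrary starting point

It remains to reach the zigzag from a given point by an arbitrarily small change of $q$. In this section all line searches are exact. In Lemmas 4.1–4.3 we suppose that the eigenvalues of $A$ are simple, and we fix $x_1$ with $e_i^Tx_1\ne0$ for all $i$.

Call a finite run of Algorithm 2 *regular* if no computed $\beta_k$ or $\gamma_k$ is negative, and no comparison in (1.2) or (1.3) is an equality. A regular run is also a run of Algorithm 1. Under small changes of $(f,x_1)$, Algorithm 2 makes the same restart decisions along it, and its iterates and directions vary continuously.

Call $d\neq0$ *attainable* if, for every $\eta>0$, there is a strongly convex $C^\infty$ function $f$ with $\|f-q\|_{\mathcal F}<\eta$ such that:

(a) the run from $x_1$ is regular and ends at the minimizer $x_m$;

(b) $\nabla^2f$ equals a constant matrix $B$ near the segment $[x_{m-1},x_m]$;

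(c) the angle between $d_{m-1}$ and $d$ is less than $\eta$.

Positive multiples and nonzero limits of attainable vectors are attainable. The first lemma prolongs a run that has just terminated.

**Lemma 4.1** *Let $f$ be as above, satisfying (a) and (b), and put $d=d_{m-1}$. Let $h^Td=0$ and $h^TBd>0$. For small $\tau>0$ there are $C^\infty$ functions $f_\tau$, tending to $f$ in $\mathcal F$, whose runs are regular up to iteration $m$, pass through the same points $x_1,\dots,x_m$, and restart at iteration $m$ with $g_m=\tau h$. Near $\{f_\tau\le f_\tau(x_m)\}$ the Hessian is a constant matrix $B'$, where*

$$y_{m-1}=B'(x_m-x_{m-1}),\qquad B'_d=B_d,\qquad B'\to B\quad(\tau\to0).$$

**Proof** Put $\Delta=x_m-x_{m-1}$ and $y=B\Delta+\tau h$. Let $B'=B_d+yy^T/\Delta^Ty$, which is the BFGS update of $B$. Then $B'\Delta=y$, $B'_d=B_d$ and $B'\to B$.

Take a smooth cutoff $\chi$, equal to one near $x_m$, whose compact support excludes the earlier iterates and lies where $\nabla^2f=B$. Set

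$$f_\tau(x)=f(x)+\chi(x)\Big[\tau h^T(x-x_m)+\tfrac12(x-x_m)^T(B'-B)(x-x_m)\Big].$$

The gradients at $x_1,\dots,x_{m-1}$ are unchanged, and $\nabla f_\tau(x_m)=\tau h\perp d$. By strict convexity, the line searches return the same points. The level set shrinks to $x_m$ as $\tau\to0$, so it lies in the interior of $\{\chi=1\}$. Finally, $|g_{m-1}^Tg_m|=\tau h^TB\Delta>c_1\tau^2\|h\|^2$ for small $\tau$, and $\beta_m>0$. □

**Lemma 4.2** *Let $d$ be attainable, and suppose that $A_d$ has simple eigenvalues. Let $h_1$ be a combination, with nonzero coefficients, of $j\in\{1,2\}$ eigenvectors of $A_d$ with distinct positive eigenvalues. Let $h_1,\dots,h_j$ be the nonzero gradients of the conjugate gradient method for $A_d$ started with $h_1$. If $h_i^TAd>0$ for all $i\le j$, then $-A^{-1}h_j$ is attainable.*

**Proof** Take $f$ satisfying (a)–(c) with small $\eta$. Eigenvectors of simple eigenvalues vary continuously. So $B_{d_{m-1}}$ has a $j$-step conjugate gradient sequence $h_1',\dots,h_j'$ close to $h_1,\dots,h_j$. Apply Lemma 4.1 with $h=h_1'$.

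By Lemma A, Algorithm 1 then has gradients $\tau h_i'$ and terminates after $j$ more steps, with no equality in its tests. The coefficient $\beta_m$ is positive. If $j=2$, then $\beta_{m+1}=\|h_2'\|^2/\|h_1'\|^2>0$, and $\gamma_{m+1}$ has the sign of $h_2'^Ty_{m-1}$, which is positive for small $\eta$ and then small $\tau$. So this is a regular run of Algorithm 2.

Its last segment lies in the level set where the Hessian is $B'$. Its last direction is a positive multiple of $-B'^{-1}h_j'$. Letting $\tau$ and then $\eta$ tend to zero proves the claim. □

**Lemma 4.3** *There is $u\in E$ with $u^TAu=\lambda_n$ such that $-(e_n+u)$ is attainable.*

**Proof** On $q$ itself the run is regular and consists of $n$ conjugate gradient steps. We have $g_n=\phi(A)g_1$, where the zeros of the polynomial $\phi$ strictly interlace the $\lambda_i$. Since $Ad_n$ is parallel to $g_n$, there is an attainable vector with no zero component in the eigenbasis.

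Let $d$ be any such vector, and put $w_i=\lambda_i(e_i^Td)^2$. The equation

$$\sum_i\frac{w_i}{\lambda_i-\theta}=0 \tag{4.1}$$

has one root in each interval $(\lambda_i,\lambda_{i+1})$. For a root $\theta$, the vector $h=(A-\theta I)^{-1}Ad$ satisfies

$$h^Td=0,\qquad h^TAd=d^TAd>0,\qquad A_dh=\theta h .$$

So $A_d$ has simple eigenvalues, and by Lemma 4.2 the vector $d'=-(A-\theta I)^{-1}d$ is attainable. It again has no zero component, and its weights are $w_i'=w_i/(\lambda_i-\theta)^2$.

Repeat this operation, always with the root in $(\lambda_1,\lambda_2)$. Put $T=\sum_{i\ge3}w_i/w_2$ and $r=w_1/w_2$. Then

$$T'\le\Big(\frac{\lambda_2-\lambda_1}{\lambda_3-\lambda_1}\Big)^2T .$$

By (4.1), $r=(1+\xi)(\theta-\lambda_1)/(\lambda_2-\theta)$ for some $\xi\in[0,T]$. Hence $r'=(1+\xi)^2/r$, and $|\log r'|\le|\log r|+2T$. Thus $T$ tends to zero geometrically, while $\log r$ stays bounded. A limit point of the normalized vectors is an attainable $d^*\in E$ with both components nonzero.

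The eigenvalues of $A_{d^*}$ are $0$, some $\theta\in(\lambda_1,\lambda_2)$, and $\lambda_3,\dots,\lambda_n$, so they are simple. Let $h_0\in E$ be the unit eigenvector for $\theta$ with $h_0^TAd^*>0$. For $\zeta>0$, take $h_1=h_0-\zeta e_n$.

The next conjugate gradient vector $h_2$ is orthogonal to $h_1$. Its component along $h_0$ is positive, because the steplength is less than $1/\theta$. So $h_2$ is a positive multiple of $\zeta h_0+e_n$, and both $h_1^TAd^*$ and $h_2^TAd^*$ are positive. By Lemma 4.2, $-(e_n+u)$ is attainable with $u=\zeta\lambda_nA^{-1}h_0$. Choose $\zeta$ so that $u^TAu=\lambda_n$. □

We can now prove the main result.

**Theorem 4** *Let $A$ satisfy Assumption 1, and let $\bar x\in R^n$ be arbitrary. Every neighborhood of $(q,\bar x)$ in $\mathcal F\times R^n$ contains a nonempty open set $\mathcal U$ with the following properties.*

(i) *There is an integer $m$ such that, for all $(f,x_1)\in\mathcal U$, Algorithm 2 with exact line searches gives*

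$$f_{k+1}-f^*\ge\Big(1-55\frac{\lambda_2}{\lambda_n}\Big)(f_k-f^*)>0\qquad(k\ge m). \tag{4.2}$$

(ii) *For some $(f,x_1)\in\mathcal U$ with $f\in C^\infty$, Algorithm 1 with exact line searches has the same first $m$ iterates as Algorithm 2 and finds the minimizer in at most $n-1$ further steps.*

**Proof** Arbitrarily small changes of $A$ and $\bar x$ make the eigenvalues simple and all components of the starting point nonzero. They can be chosen to preserve Assumption 1 and to multiply $\omega$ by at most $55/54$. So it suffices to treat this case with 54 in place of 55.

Take $u$ from Lemma 4.3. Since $\|u\|^2\ge\lambda_n/\lambda_2>1$, there is a unit vector $z\in E$ with $u^Tz=-1$. Let $(p,s)$ be the state of Lemma 3.2. Changing both signs affects neither $J_A$ nor $p^TAs$. Choose $\varepsilon_0<\varepsilon$ with $J_A(-p,-s)<\varepsilon_0^2$, and take $\eta$ from Lemma 3.3 with $R=\|\bar x\|+1$.

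As $-s$ is attainable, there are functions arbitrarily near $q$ that satisfy (a) and (b), with $d_{m-1}$ arbitrarily close in direction to $-s$. Apply Lemma 4.1, taking for $h$ the orthogonal projection of $-p$ on $d_{m-1}^\perp$. We obtain a problem $(f_\tau,\bar x)$ in the interior of the given neighborhood, with $\|f_\tau-q\|_{\mathcal F}<\eta$. Its run is regular up to a restart at iteration $m$, where

$$g_m^TAd_{m-1}>0,\qquad J_A(g_m,d_{m-1})<\varepsilon_0^2 .$$

By regularity, the restart and these strict inequalities persist on an open set $\mathcal U$ around $(f_\tau,\bar x)$. Lemma 3.3 gives (i). Lemma A, applied to $f_\tau$, gives (ii). □

If $\lambda_2/\lambda_1$ is bounded, as it is for discrete Dirichlet Laplacians on a cube, the ratio in (4.2) is $1-O(1/\kappa)$. On $\mathcal U$, Algorithm 2 then improves on the asymptotic iteration count of steepest descent by at most a constant factor.

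The sets $\mathcal U$ may be very small and $m$ may be large, so Theorem 4 does not say how often the zigzag is met in computation. We also do not claim that the constants 400 and 55 are best possible. The theorem does show that neither smoothness, nor closeness to a quadratic, nor the exclusion of a nowhere dense set of problems can strengthen the convergence theorem of [6] to superlinear convergence or to the rate of linear conjugate gradients.
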